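\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\Emin}{E_{\min}}

\begin{document}
\title{On the Failure of the Aufbau Principle in\\ Kohn-Sham Density Functional Theory}
\author{Claude}
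\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\textbf{Abstract.}
We prove that the Kohn-Sham (KS) energy minimization problem and the KS equation
with integer occupations are not equivalent for molecules with point nuclei in
$\R^3$. The functional is the exchange-only local density approximation with its
physical constant. For the neutral, spin-restricted molecule $\mathrm{H}_{20}$ on a
sufficiently large regular dodecahedron, ground states exist and each of them leaves
a level empty below an occupied one, whether the orbitals are real or complex. With
real orbitals the same holds for a stretched $\mathrm{H}_4$. For 39 electrons and a
large dodecahedron of highly charged nuclei, the collinear spin-polarized KS equation
has no solution at all, so no self-consistent field iteration that fills the lowest
levels can converge. These conclusions persist under small displacements of the
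nuclei and fine Galerkin discretizations. The neutral case has no small coupling
constant. It rests on a global energy inequality, which also shows that the
spin-unpolarized hydrogen atom of this model has a unique ground state density.
Our thresholds for the distances and the nuclear charge are not explicit.
}

\section{Introduction}

Consider $M$ nuclei of charge $Z$ at the points $x_1,\dots,x_M\in\R^3$, and let
$V_{ion}(x)=-\sum_j Z/|x-x_j|$. In the spin-restricted Kohn-Sham model, $2p$
electrons are described by orthonormal orbitals $X=(\psi_1,\dots,\psi_p)$ in
$H^1(\R^3;\K)$, where $\K=\R$ or $\C$. Their density is $\rho=2\sum_i|\psi_i|^2$.
In atomic units, the energy with Dirac exchange is
\begin{equation}\label{eq:E}
E(X)=\sum_{i=1}^p\|\nabla\psi_i\|^2+\int V_{ion}\,\rho+\frac12D(\rho)
-\frac34\gamma\int\rho^{4/3},\qquad \gamma=\Big(\frac3\pi\Big)^{1/3},
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm and $D(n)=\iint n(x)n(y)|x-y|^{-1}dx\,dy$.
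A ground state is a solution of the minimization problem
\begin{equation}\label{eq:min}
\Emin=\inf\{E(X):\ \ip{\psi_i}{\psi_j}=\delta_{ij}\}.
\end{equation}
The Hamiltonian is $H(\rho)=-\half\Delta+V_{ion}+\rho*|x|^{-1}-\gamma\rho^{1/3}$.
We write $\lambda_1(H)\le\lambda_2(H)\le\dots$ for the min-max values of an
operator $H$. The KS equation is
\begin{equation}\label{eq:KS}
H(\rho)\psi_i=\lambda_i(H(\rho))\,\psi_i,\qquad
\ip{\psi_i}{\psi_j}=\delta_{ij},\qquad i,j=1,\dots,p .
\end{equation}
After a unitary change of basis, the orbitals of a ground state are eigenfunctions
of $H(\rho)$. The Aufbau principle asserts that they belong to the $p$ \emph{lowest}
eigenvalues, so that they solve \eqref{eq:KS}. It is the reason for computing ground
states by the self-consistent field (SCF) iteration, which fills the lowest levels
at each step.

The principle is a theorem in unrestricted Hartree-Fock theory \cite{BLLS}, and in
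the KS model with fractional occupations \cite{AC}. For \eqref{eq:min} it holds when
$p=1$, because $|\psi_1|$ is a minimizer whenever $\psi_1$ is. Liu, Wen, Wang,
Ulbrich and Yuan \cite{LWWUY} proved it for discretized models with a large
eigenvalue gap. They also found a $3\times3$ counterexample without nuclei and
without exchange, and left open whether such a failure occurs in actual density
functional models. Another matrix model is studied in \cite{CKL}, and an upper bound
on the size of a possible violation is proved in \cite{Occ}.

Computations have long suggested that fractional occupations are sometimes
unavoidable \cite{SMWW,CKST}. When $\gamma=0$ this can be understood rigorously.
The relaxed problem is then convex and its density is unique, so the density of an
atom is radial and open shells are filled fractionally \cite{Solovej,CM}. The exchange
term destroys this argument, since a solution may break the symmetry and open a gap.
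Related negative results concern a prescribed density or the exact functional
\cite{Levy,Lieb,PvL,Hub,OAI}. They do not identify the self-consistent states of
\eqref{eq:E}. To our knowledge, the Aufbau principle for \eqref{eq:min} has been
neither proved nor disproved.

We disprove it, and obtain the following results.
(i) Let $Z=1$ and $p=10$, and place the nuclei on a sufficiently large regular
dodecahedron. Then \eqref{eq:min} has minimizers, but \eqref{eq:KS} has no solution
with energy within a fixed distance of $\Emin$, for $\K=\R$ or $\C$. For $\K=\R$
the same holds for four well separated protons with $p=2$, which is the smallest
possible value of $p$ (Theorems \ref{thm:neutral} and \ref{thm:disc}).
(ii) Breaking the spin symmetry does not restore the principle in general. For 39
electrons and a dodecahedron with $Z$ large and edge length at least $Z$, the
collinear spin-polarized KS equation has no solution of any energy
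(Theorem \ref{thm:ion}).
(iii) Both statements survive small displacements of the nuclei and fine
discretizations. In case (ii), the SCF residual is bounded below by a positive
constant over all input potentials (Theorem \ref{thm:disc} and
Corollary \ref{cor:scf}).

The proofs play two effects against each other. Electrostatics forces all atoms to
carry the same charge. Tunnelling selects the lowest orbitals, and on a suitable
graph no choice of lowest orbitals gives equal charges. The second effect is a form
of the observation of Levy \cite{Levy} and Lieb \cite{Lieb} that an average of
degenerate ground state densities need not come from a pure ground state. Penz and
van Leeuwen \cite{PvL} gave an example of this on a graph. For neutral molecules
the harder part is the first effect, because the concave exchange term is not small.
Uniqueness results such as the one in \cite{HHLMSW} require weak exchange, and the
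equal splitting of the charge in dissociated $\mathrm H_2$ with the physical constant
was checked numerically in \cite{BG}. We prove the required inequality in
Theorem \ref{thm:atom}.

The paper is organized as follows. Section \ref{sec:atom} treats the hydrogen atom.
Section \ref{sec:graph} describes the obstruction on a graph and transfers it to
Schr\"odinger operators. The neutral and the spin-polarized molecules are analyzed
in subsections \ref{sec:neutral} and \ref{sec:ion}. Discretization and the SCF
iteration are discussed in section \ref{sec:disc}. The letters $C$, $c$ and $a$
denote positive constants that may change from line to line and do not depend on
the internuclear distance or on $Z$.

\section{Stability of the Hydrogen Atom}\label{sec:atom}

For real $v\in H^1(\R^3)$ define
\[
\cE(v)=\frac12\|\nabla v\|^2+\int V_{ion}v^2+\frac12D(v^2)-\frac34\gamma\int|v|^{8/3}.
\]
The Hoffmann-Ostenhof inequality \cite{HO} states that
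\begin{equation}\label{eq:HO}
\Big\|\nabla\Big(\sum_i|\psi_i|^2\Big)^{1/2}\Big\|^2\le\sum_i\|\nabla\psi_i\|^2 .
\end{equation}
It gives $E(X)\ge\cE(\sqrt\rho)$. We write $\cE_1$ for $\cE$ when $V_{ion}=-1/|x|$.

\subsection{A Radial Solution}

We need a Gagliardo-Nirenberg inequality with a good constant, which we obtain in a
standard way.

\begin{lemma}\label{lem:GN}
If $\|v\|=1$, then $\int|v|^{8/3}\le0.307\,\|\nabla v\|$.
\end{lemma}
\begin{proof}
Let $\hat v(\xi)=\int v e^{-2\pi i x\cdot\xi}dx$. The sharp Hausdorff-Young
inequality \cite{Beckner} gives
\[
\|v\|_{8/3}\le\big((8/5)^{5/8}(8/3)^{-3/8}\big)^{3/2}\|\hat v\|_{8/5}.
\]
We have $\int(b^2+4\pi^2|\xi|^2)^{-4}d\xi=(64\pi b^5)^{-1}$, so H\"older's inequality yields
$\|\hat v\|_{8/5}\le(b^2+\|\nabla v\|^2)^{1/2}(64\pi b^5)^{-1/8}$.
With $b^2=\frac53\|\nabla v\|^2$ we obtain the claim with the constant
$(8/5)^{5/2}(8/3)^{-1/6}(3/5)^{5/6}(64\pi)^{-1/3}=0.3066\ldots$
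\end{proof}

\begin{lemma}\label{lem:radial}
There are a positive radial function $u\in H^2(\R^3)$ with $\|u\|=1$ and a number
$\mu\le0$ such that
\begin{equation}\label{eq:atom}
\big(-\half\Delta-\Phi-\gamma u^{2/3}\big)u=\mu u,\qquad
\Phi:=|x|^{-1}-u^2*|x|^{-1}\ge0 .
\end{equation}
The numbers $\zeta=\|\nabla u\|$ and $N=\int u^2/|x|$ satisfy
\begin{equation}\label{eq:virial}
\zeta\ge0.9,\qquad N-\mu\ge\tfrac32\zeta^2-0.152\,\zeta .
\end{equation}
\end{lemma}
\begin{proof}
Minimize $\cE_1$ over radial functions with $\|v\|\le1$. Minimizing sequences are
bounded in $H^1$. The two negative terms are weakly continuous on radial functions,
and the other two are weakly lower semicontinuous. Hence there is a minimizer
$u\ge0$. The function $\phi=\pi^{-1/2}e^{-|x|}$ satisfies
\begin{equation}\label{eq:1s}
\|\phi\|=\|\nabla\phi\|=\int\frac{\phi^2}{|x|}=1,\qquad D(\phi^2)=\frac58,\qquad
\int\phi^{8/3}=\frac{27}{64\,\pi^{1/3}} .
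\end{equation}
Thus $\frac34\gamma\int\phi^{8/3}=0.2127\ldots$, and optimizing over dilations of $\phi$ gives
\[
\cE_1(u)\le-\half\big(1-\tfrac5{16}+0.2127\big)^2<-\half(0.9)^2 .
\]
In particular $u\neq0$. It solves the equation in \eqref{eq:atom} with some $\mu\le0$,
and $\mu=0$ if $\|u\|<1$. As a nonnegative eigenfunction, $u$ is positive and $\mu$ is
the bottom of the spectrum. Newton's theorem gives $\Phi\ge(1-\|u\|^2)/|x|$. If
$\|u\|<1$, this would force $\mu<0$. Therefore $\|u\|=1$ and $\Phi\ge0$.

Put $J=\half D(u^2)$ and $K=\frac34\gamma\int u^{8/3}$. Stationarity under dilations
gives $\zeta^2=N-J+K$. Hence $\cE_1(u)=-\half\zeta^2$, and $\zeta\ge0.9$. Testing
\eqref{eq:atom} with $u$ gives $\mu=\half\zeta^2-N+2J-\frac43K$. Eliminating $N-J$, we find
$N-\mu=\frac32\zeta^2-\frac23K$. Finally,
$\frac23K\le\frac\gamma2\cdot0.307\,\zeta\le0.152\,\zeta$ by Lemma \ref{lem:GN}.
\end{proof}

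From now on $u$, $\mu$ and $\Phi$ are fixed as in this lemma.

\subsection{A Bound on the Screened Potential}

The function $u$ is not known explicitly. The next lemma nevertheless controls $\Phi$
by using only \eqref{eq:virial}. The idea is to regard a test function as a second
electron, and to apply the hydrogen ground state bound to the smaller of the two radii.

\begin{lemma}\label{lem:hardy}
For every real $\delta\in H^1(\R^3)$,
\begin{equation}\label{eq:hardy}
\int\Phi\,\delta^2\le\frac38\|\nabla\delta\|^2-(\mu+0.107)\|\delta\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
On the quadrant $r,s>0$ let $m=\min(r,s)$ and $\partial=\partial_r+\partial_s$, so
that $\partial m=1$. For a smooth compactly supported $F$, integration by parts gives
\[
0\le\iint\Big(\partial F-\Big(\frac1m-\frac43\Big)F\Big)^2
=\iint\Big((\partial F)^2-\frac8{3m}F^2+\frac{16}9F^2\Big).
\]
By density and Fatou's lemma,
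\begin{equation}\label{eq:quadrant}
\iint\frac{F^2}m\le\frac38\iint(\partial F)^2+\frac23\iint F^2
\end{equation}
for all $F$ in $H^1_0$ of the quadrant. Take $F(r,s)=f(r)f_0(s)$, where
$f\in H^1_0(0,\infty)$ and $f_0(s)=\sqrt{4\pi}\,s\,u(s)$. Since $\int f_0^2=1$,
$\int f_0f_0'=0$ and $\int f_0'^2=\zeta^2$, we have
$\iint(\partial F)^2=\int f'^2+\zeta^2\int f^2$. By Newton's theorem,
\[
\Phi(r)=\int_0^\infty\Big(\frac1r-\frac1{\max(r,s)}\Big)f_0(s)^2\,ds
=\int_0^\infty\frac{f_0(s)^2}{\min(r,s)}\,ds-N .
\]
Hence \eqref{eq:quadrant} becomes
\[
\int\Phi f^2\le\frac38\int f'^2+\Big(\frac38\zeta^2+\frac23-N\Big)\int f^2 .
\]
By \eqref{eq:virial}, the last bracket is at most
$-\mu+\frac23-\frac98\zeta^2+0.152\,\zeta$. This expression decreases for $\zeta\ge0.9$
and equals $-\mu-0.1077\ldots$ at $\zeta=0.9$. For
$\delta\in C_c^\infty(\R^3\setminus\{0\})$, apply the result to $f(r)=r\delta(r\omega)$
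and integrate over the directions $\omega$. The general case follows by density.
\end{proof}

Spreading out $\delta$ in \eqref{eq:hardy} shows that $\mu\le-0.107$. The potential in
\eqref{eq:atom} vanishes at infinity, so $u$ and its gradient decay exponentially.

\subsection{A Global Energy Inequality}

We now bound the concavity of the exchange term by the Hartree term and a part of the
kinetic energy. Testing the Poisson equation with the wave function, as we do below,
is a device of Lions \cite{Lions}.

\begin{lemma}\label{lem:expand}
Let the nuclei be arbitrary, let $v,w\in H^1(\R^3)$ be nonnegative, and put
$\delta=v-w$, $\Phi_w=-V_{ion}-w^2*|x|^{-1}$ and
\[
L_w(\delta)=2\ip{(H(w^2)-\mu)w}{\delta}+0.38\,\|\nabla\delta\|^2-\int\Phi_w\delta^2
-(\mu+0.098)\|\delta\|^2 .
\]
Then
\begin{align}
\cE(v)-\cE(w)-\mu(\|v\|^2-\|w\|^2)&\ge L_w(\delta),\label{eq:exp1}\\
\ip{v}{(H(v^2)-\mu)v}-\ip{w}{(H(v^2)-\mu)w}&\ge L_w(\delta)-C\|\delta\|_{H^1}^{8/3}.
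\label{eq:exp2}
\end{align}
\end{lemma}
\begin{proof}
Let $s=v+w$, so that $v^2-w^2=s\delta$. We first show that
\begin{equation}\label{eq:concave}
k\gamma\int s^{2/3}\delta^2-tD(s\delta)\le0.12\,\|\nabla\delta\|^2+0.098\,\|\delta\|^2
\qquad\text{if }0<k^3\le4.12\,t .
\end{equation}
Use $D(n)\ge2\int n\chi-\frac1{4\pi}\|\nabla\chi\|^2$ with $\chi=\ell\delta$, where
$\ell>0$ and $t\ell^2=3/2$. The left side of \eqref{eq:concave} is then at most
\[
\frac3{8\pi}\|\nabla\delta\|^2+\int\big(k\gamma s^{2/3}-2t\ell s\big)\delta^2 .
\]
The maximum of the bracket over $s\ge0$ is
$4k^3\gamma^3/(27(2t\ell)^2)=2k^3/(27\pi t)<0.098$. Since $3/(8\pi)<0.12$, this proves
\eqref{eq:concave}.

Set $L^0=L_w(\delta)+0.12\|\nabla\delta\|^2+0.098\|\delta\|^2$. By direct expansion, the
left sides of \eqref{eq:exp1} and \eqref{eq:exp2} equal
\[
L^0+\frac12D(s\delta)-\gamma\int b_1\qquad\text{and}\qquad L^0+D(s\delta)-\gamma\int b_2,
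\]
respectively, where
\[
b_1=\tfrac34v^{8/3}-\tfrac34w^{8/3}-2w^{5/3}\delta,\qquad
b_2=w^{2/3}\delta^2+(v^{2/3}-w^{2/3})s\delta .
\]
Taylor's formula and Jensen's inequality give
\[
b_1=\frac{10}3\delta^2\int_0^1(1-\theta)(w+\theta\delta)^{2/3}d\theta
\le\frac53\Big(\frac{2w+v}3\Big)^{2/3}\delta^2
\le\frac53\Big(\frac23\Big)^{2/3}s^{2/3}\delta^2 .
\]
So \eqref{eq:exp1} follows from \eqref{eq:concave} with $k^3=500/243<2.06$ and $t=1/2$.

The function $b_2$ is continuous and homogeneous of degree $8/3$ in $(v,w)$. Moreover
$b_2/(s^{2/3}\delta^2)\to\frac73\,2^{-2/3}<\frac32$ as $\delta/s\to0$. Hence
$b_2\le\frac32s^{2/3}\delta^2+C|\delta|^{8/3}$. Now \eqref{eq:exp2} follows from
\eqref{eq:concave} with $k=3/2$ and $t=1$, and from Sobolev's inequality.
\end{proof}

\begin{theorem}\label{thm:atom}
Every nonnegative $v\in H^1(\R^3)$, radial or not and of any mass, satisfies
\[
\cE_1(v)\ge\cE_1(u)+\mu(\|v\|^2-1)+\frac1{200}\|v-u\|_{H^1}^2 .
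\]
\end{theorem}
\begin{proof}
Take $w=u$ in \eqref{eq:exp1}. The linear term vanishes by \eqref{eq:atom}, and
\eqref{eq:hardy} gives $L_u(\delta)\ge0.005\|\nabla\delta\|^2+0.009\|\delta\|^2$.
\end{proof}

\begin{remark}
Let $e(q)=\inf\{\cE_1(v):\|v\|^2=q\}$. Theorem \ref{thm:atom} shows that $u^2$ is the
only minimizing density for $e(1)$. It also gives $e(q)+e(2-q)>2e(1)$ for
$q\in[0,2]\setminus\{1\}$. This is the symmetric dissociation of $\mathrm H_2$ that was
observed numerically in \cite{BG}.
\end{remark}

\section{An Obstruction to Integer Occupations}\label{sec:graph}

\subsection{Frustrated Configurations}

A \emph{configuration} is a set $Y=\{y_1,\dots,y_M\}\subset\R^3$ whose minimal distance
is one. Two of its points are joined by an edge if their distance is one, and $A$ denotes
the adjacency matrix. Let $G$ be a finite group of orthogonal maps that permute $Y$.
We always require that $G$ acts transitively on the edges.

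For an integer $0<p<M$, let $\cK_p$ be the set of Hermitian $M\times M$ matrices with
$0\le\Gamma\le I$ and $\tr\Gamma=p$. We call $\Gamma\in\cK_p$ \emph{balanced} if its
diagonal is constant, and \emph{optimal} if it maximizes $\tr(A\Gamma)$ over $\cK_p$.
Let $\alpha$ be the $p$th largest eigenvalue of $A$. Then $\Gamma\in\cK_p$ is optimal
if and only if it is the identity on the eigenspaces above $\alpha$ and vanishes on
those below $\alpha$.

\begin{definition}
The pair $(Y,p)$ is frustrated over $\K$ if some optimal matrix is balanced, but no
optimal projector with entries in $\K$ is balanced.
\end{definition}

The \emph{star} is the configuration formed by an equilateral triangle and its center.

\begin{lemma}\label{lem:frustrated}
The star with $p=2$ is frustrated over $\R$. The regular dodecahedron with $p=10$ or
$p=19$ is frustrated over both $\R$ and $\C$.
\end{lemma}
\begin{proof}
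For the star, with the center listed first, $A$ has eigenvalues $\sqrt3,0,0,-\sqrt3$.
The top spectral projector has diagonal $(\frac12,\frac16,\frac16,\frac16)$, and the
kernel is $\{(0,z_1,z_2,z_3):z_1+z_2+z_3=0\}$. Adding half of the projector onto the
kernel gives a balanced optimal matrix. A real balanced optimal projector would require
three real numbers with $z_i^2=1/3$ and sum zero, which is impossible.

For the dodecahedron, $A$ has eigenvalues $3,\sqrt5,1,0,-2,-\sqrt5$ with multiplicities
$1,3,5,4,4,3$ \cite{BCN}. The graph is vertex transitive, so every function of $A$ has
constant diagonal. Hence a balanced optimal matrix exists for every $p$. A balanced
optimal projector would give a vector $z\in\C^{20}$ with $|z_j|=1$ for all $j$, such
that $Az=0$ if $p=10$, and $Az=-\sqrt5z$ if $p=19$.

Suppose that $Az=0$. The three neighbors of a vertex carry unit numbers with sum zero,
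so these numbers are distinct and have the same cube. The graph is connected and contains
an odd cycle. Thus $z_j^3$ is constant, and we may assume that it equals $1$. Then every
vertex has exactly one neighbor with $z_j=1$. This gives $3\,\#\{j:z_j=1\}=20$, which is
impossible.

Suppose that $Az=-\sqrt5z$, and let $\tau=(1+\sqrt5)/2$. Up to scaling, the vertices are
$(\pm1,\pm1,\pm1)$ and the cyclic permutations of $(0,\pm\tau^{-1},\pm\tau)$. The three
coordinate functions are eigenvectors for $\sqrt5$. Replacing $\sqrt5$ by $-\sqrt5$ in
the coordinates gives points $y_j'$ whose coordinate functions span the eigenspace of
$-\sqrt5$. These points are $(\pm1,\pm1,\pm1)$ and the cyclic permutations of
$(0,\pm\tau,\pm\tau^{-1})$. So $z_j=(\xi+i\xi')\cdot y_j'$ with $\xi,\xi'\in\R^3$. Since
$|y_j'|^2=3$, the quadratic form of $Q=\xi\xi^T+\xi'\xi'^T-\frac13I$ vanishes at every
$y_j'$. The eight points of the cube force $Q$ to be diagonal. The other points give
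$Q_{33}=-\tau^4Q_{22}$ and its cyclic permutations, so $Q=0$. This is impossible,
because $\xi\xi^T+\xi'\xi'^T$ has rank at most two.
\end{proof}

\subsection{Reduction of the Hamiltonian to the Graph}

From now on the nuclei are at $x_j=Ry_j$, and $o(1)$ refers to a sequence of problems
along which $R\to\infty$.

\begin{assumption}\label{as:wells}
The fixed potential $V_0<0$ is radial and vanishes at infinity, and $V_0+1/|x|$ is
bounded. The operator $-\half\Delta+V_0$ has lowest eigenvalue $-\kappa^2/2$, $\kappa>0$,
with normalized eigenfunction $u_0>0$. The operators $H=-\half\Delta+V$ satisfy
$\|V-\sum_jV_0(\cdot-x_j)\|_\infty=o(1)$.
\end{assumption}

Write $u_j=u_0(\cdot-x_j)$, and let $\Pi$ be the spectral projector of $H$ for its $M$
lowest eigenvalues. The IMS localization formula gives the standard facts
(see \cite{MS})
\begin{equation}\label{eq:band}
\lambda_1(H),\,\lambda_M(H)\to-\frac{\kappa^2}2,\qquad
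\lambda_{M+1}(H)\ge-\frac{\kappa^2}2+c,\qquad
\Big\|\Pi-\sum_j|u_j\rangle\langle u_j|\Big\|\to0 .
\end{equation}
Let $B_j$ be the ball of radius $\sqrt R$ around $x_j$. The next theorem uses the
interaction matrix of Helffer and Sj\"ostrand \cite{HS}. In a self-consistent problem
the diagonal of this matrix is unknown, and the proof is arranged so that it cancels.

\begin{theorem}\label{thm:reduce}
Suppose that Assumption \ref{as:wells} holds and $0<p<M$. Let $P$ be the projector onto
$\K$-valued orthonormal eigenfunctions for $\lambda_1(H),\dots,\lambda_p(H)$, and suppose
that $\tr(P1_{B_j})\to p/M$ for every $j$.

1) It holds that $\lambda_M(H)-\lambda_1(H)\le Ce^{-aR}$.

2) If in addition $\|V\circ g-V\|_\infty\le Ce^{-aR}$ for all $g\in G$, then $(Y,p)$ is
not frustrated over $\K$.
\end{theorem}
\begin{proof}
\emph{Localized states.} Put $V_j=V_0(\cdot-x_j)1_{B_j}$ and $W=V-\sum_jV_j$, so that
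$\|W\|_\infty=o(1)$. Let $e_j$ and $\varphi_j>0$ be the lowest eigenvalue and normalized
eigenfunction of $-\half\Delta+W+V_j$. This eigenvalue is uniformly isolated,
$e_j\to-\kappa^2/2$, and $\|\varphi_j-u_j\|\to0$. We have
\[
\varphi_j=\mathcal G_jf_j,\qquad f_j=|V_j|\varphi_j,\qquad
\mathcal G_j=(-\half\Delta+W-e_j)^{-1}.
\]
The function $f_j\ge0$ is supported in $B_j$ and satisfies $\int f_j\ge c$. Hardy's
inequality gives $\|f_j\|\le C$. By the Feynman-Kac formula, the kernel of $\mathcal G_j$
lies between two Yukawa kernels $e^{-k|x-y|}/(2\pi|x-y|)$ with $k=\kappa\pm o(1)$.
Consequently, for $i\ne j$,
\begin{equation}\label{eq:tails}
\varphi_j=e^{-(\kappa+o(1))|x_i-x_j|}\ \text{ uniformly on }B_i,\qquad
\ip{\varphi_i}{\varphi_j}\le Ce^{-\kappa R/3}.
\end{equation}
Define $t_{ij}=\ip{f_i}{\varphi_j}$ for $i\ne j$, and $t_{jj}=0$. Define also
$r_j=(H-e_j)\varphi_j=\sum_{i\ne j}V_i\varphi_j$. Then \eqref{eq:tails} gives
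\begin{equation}\label{eq:hop}
t_{ij}=e^{-(\kappa+o(1))|x_i-x_j|}\ \ (i\ne j),\qquad
\|r_j\|\le e^{-(\kappa-o(1))R},\qquad
|\ip{\varphi_i}{r_j}+t_{ij}|\le e^{-(2\kappa-o(1))R}.
\end{equation}

\emph{The interaction matrix.} Since $P\le\Pi$, \eqref{eq:band} implies
$\|P\varphi_j\|^2=\tr(P1_{B_j})+o(1)\to p/M$. Write $\lambda_p=\lambda_p(H)$. We have
$H\le\lambda_p$ on the range of $P$ and $H\ge\lambda_p$ on its orthogonal complement.
Therefore
\[
\|r_j\|\ge|e_j-\lambda_p|\,\min\big(\|P\varphi_j\|,\|(1-P)\varphi_j\|\big)
\ge c\,|e_j-\lambda_p| .
\]
Let $T:\C^M\to L^2$ have the columns $\varphi_j$, and put $S=T^*\Pi T$. Then
$\Psi=\Pi TS^{-1/2}$ is a real isometry onto the range of $\Pi$. The gap in
\eqref{eq:band} gives $\|(1-\Pi)\varphi_j\|\le C\|r_j\|$, so $S-I$ and $\Psi-T$ are
$O(e^{-\kappa R/3})$. The columns $(e_j-\lambda_p)\varphi_j+r_j$ of $(H-\lambda_p)T$ have
norm at most $e^{-(\kappa-o(1))R}$. Hence
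\begin{equation}\label{eq:h}
h:=\Psi^*(H-\lambda_p)\Psi=\Psi^*(H-\lambda_p)TS^{-1/2}
=\Diag(e_j-\lambda_p)-(t_{ij})+O(e^{-5\kappa R/4}).
\end{equation}
In particular $h$ is exponentially small, which proves 1).

\emph{Equality of the hopping terms.} Let $g\in G$ and $\epsilon=\|V\circ g-V\|_\infty$.
Replacing $W$ by $W\circ g$ replaces $t_{ij}=\ip{f_i}{\mathcal G_jf_j}$ by
$t_{g(i)g(j)}$. Since $\sum_jV_j$ is invariant, $W$ changes by $\epsilon$ in $L^\infty$.
So $e_j$ changes by at most $\epsilon$. The changes of $\varphi_j$ in $H^1$ and of $f_j$
in $L^2$ are $O(\epsilon)$. By the resolvent identity, the kernel of $\mathcal G_j$
changes by at most $2\epsilon$ times the convolution of two Yukawa kernels, that is, by
at most $C\epsilon\,e^{-(\kappa-o(1))|x-y|}$. Thus
\[
|t_{g(i)g(j)}-t_{ij}|\le\epsilon\,e^{-(\kappa-o(1))R}.
\]
Let $t=e^{-(\kappa+o(1))R}$ be the value of $t_{ij}$ on one fixed edge. Since
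$\epsilon\le Ce^{-aR}$, the last bound is $o(t)$. Also $t_{ij}-t_{ji}=o(t)$ because $h$ is
Hermitian, and $t_{ij}=o(t)$ off the edges by \eqref{eq:hop}. Edge transitivity now gives
\begin{equation}\label{eq:hA}
h=\Diag(e_j-\lambda_p)-tA+o(t).
\end{equation}

\emph{Passing to the limit.} The matrix $\widetilde P=\Psi^*P\Psi$ is a projector with
entries in $\K$. It minimizes $\tr(h\Gamma)$ over $\cK_p$, and
$\widetilde P_{jj}\to p/M$. Suppose that $\Gamma_0$ is a balanced optimal matrix, and fix
$\theta\in(0,1)$. For large $R$ the matrix
\[
\Gamma=(1-\theta)\Gamma_0+\theta\frac pMI+\Diag\Big(\widetilde P_{jj}-\frac pM\Big)
\]
lies in $\cK_p$ and has the same diagonal as $\widetilde P$. The first term of
\eqref{eq:hA} therefore cancels in the inequality $\tr(h\widetilde P)\le\tr(h\Gamma)$.
Dividing by $t$, we get $\tr(A\widetilde P)\ge(1-\theta)\tr(A\Gamma_0)-o(1)$. As $\theta$
is arbitrary, every limit point of $\widetilde P$ is a balanced optimal projector.
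This proves 2).
\end{proof}

\section{Non-equivalence of the KS Energy Minimization and the KS Equation}

The following estimate turns bounds on densities into uniform bounds on potentials.

\begin{lemma}\label{lem:reg}
If $v,v'\ge0$ range over a bounded subset of $L^2\cap C^{1/2}(\R^3)$, then
\[
\|(v^2-v'^2)*|x|^{-1}\|_\infty+\|v^{2/3}-v'^{2/3}\|_\infty\le C\|v-v'\|^{1/6}.
\]
\end{lemma}
\begin{proof}
If $|v-v'|=m$ at some point, then $|v-v'|\ge m/2$ on a ball of radius $cm^2$. Hence
$\|v-v'\|_\infty\le C\|v-v'\|^{1/4}$, which bounds the second term. The first term is at
most $C(\|v^2-v'^2\|_1+\|v^2-v'^2\|)\le C\|v-v'\|$.
\end{proof}

We apply it to square roots of self-consistent densities, with unit nuclear charges. If
the orbitals are bounded in $H^1$, the eigenvalue equations and the inequalities of Hardy
and Sobolev bound them in $H^2$. The square root of the density is then bounded in $C^{1/2}$.

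\subsection{Neutral Hydrogen Molecules}\label{sec:neutral}

In this subsection $Z=1$ and $M=2p$. Multiply $u$ by a smooth radial cutoff that equals
one for $|x|\le R/4$ and zero for $|x|\ge R/3$, and normalize the result to get
$\tilde u$. Put $\tilde u_j=\tilde u(\cdot-x_j)$ and $w=\sum_j\tilde u_j$. The supports
are disjoint. Hence the orbitals $\bar\psi_i=(\tilde u_{2i-1}+\tilde u_{2i})/\sqrt2$ are
orthonormal, with density $w^2$ and energy $\cE(w)$. In particular $\Emin\le\cE(w)$.

By Newton's theorem, $\Phi_w=\sum_j\widetilde\Phi(\cdot-x_j)$, where $\widetilde\Phi$
vanishes for $|x|\ge R/3$. The exponential decay of $u$ gives
\begin{equation}\label{eq:res}
\|\widetilde\Phi-\Phi\|_\infty+\|(H(w^2)-\mu)w\|\le Ce^{-aR}.
\end{equation}
The operator $H(w^2)$ is invariant under $G$. It satisfies Assumption \ref{as:wells} with
$V_0=-\Phi-\gamma u^{2/3}$, $u_0=u$ and $-\kappa^2/2=\mu$.

Choose a partition of unity $\chi_0^2+\dots+\chi_M^2=1$ with $|\nabla\chi_j|\le C/R$ and
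with $\chi_j=1$ on $\{|x-x_j|\le R/3\}$ for $j\ge1$. Apply \eqref{eq:hardy}, centered at
$x_j$, to $\chi_j\delta$ for $j\ge1$, and use $\mu\le-0.107$ for $\chi_0\delta$. The IMS
formula yields
\[
\int\Phi_w\delta^2\le\frac38\|\nabla\delta\|^2-\big(\mu+0.107-CR^{-2}\big)\|\delta\|^2 .
\]
Together with \eqref{eq:res}, this shows that for large $R$ and all real $\delta\in H^1$,
\begin{equation}\label{eq:coercive}
L_w(\delta)\ge\frac1{250}\|\delta\|_{H^1}^2-Ce^{-aR}.
\end{equation}

\begin{lemma}\label{lem:close}
Let $R$ be large, and let $X$ be orthonormal with $E(X)\le\Emin+\varepsilon$. Then
\[
\|\sqrt\rho-w\|_{H^1}^2\le250\,\varepsilon+Ce^{-aR}.
\]
Moreover $\ip{\psi_i}{H(\rho)\psi_i}\to\mu$ as $\varepsilon\to0$ and $R\to\infty$,
uniformly in $X$.
\end{lemma}
\begin{proof}
Put $v=\sqrt\rho$, so that $\|v\|=\|w\|$. By \eqref{eq:HO}, \eqref{eq:exp1} and
\eqref{eq:coercive},
\[
\cE(w)+\varepsilon\ge E(X)\ge\cE(v)\ge\cE(w)+\frac1{250}\|v-w\|_{H^1}^2-Ce^{-aR}.
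\]
This proves the first claim, and also that $E(X)-\cE(v)=o(1)$. The potential
$H(\rho)-H(w^2)$ tends to zero in $L^3+L^\infty$, so $H(\rho)\ge\mu-o(1)$ by
\eqref{eq:band}. On the other hand, the first claim and \eqref{eq:res} give
\[
2\sum_i\ip{\psi_i}{(H(\rho)-\mu)\psi_i}=E(X)-\cE(v)+\ip{v}{(H(v^2)-\mu)v}=o(1).
\]
Hence each term of the sum tends to zero.
\end{proof}

\begin{theorem}\label{thm:neutral}
Let $Z=1$ and $M=2p$, and let $(Y,p)$ be frustrated over $\K$. There are $R_0$ and
$\varepsilon_0>0$ such that, for every $R\ge R_0$, the KS equation \eqref{eq:KS} has no
solution with $E(X)\le\Emin+\varepsilon_0$. This applies to dodecahedral $\mathrm H_{20}$
with real or complex orbitals, and to the star $\mathrm H_4$ with real orbitals.
\end{theorem}
\begin{proof}
Otherwise there is a sequence of solutions with $R\to\infty$ and $E(X)-\Emin\to0$. Put
$v=\sqrt\rho$ and $\delta=v-w$. Lemma \ref{lem:close} gives $\|\delta\|_{H^1}\to0$. The
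orbitals $\psi_i$ belong to the lowest eigenvalues, so \eqref{eq:HO} and the min-max
principle give
\[
\ip{v}{H(\rho)v}\le2\sum_i\ip{\psi_i}{H(\rho)\psi_i}
\le2\sum_i\ip{\bar\psi_i}{H(\rho)\bar\psi_i}=\ip{w}{H(\rho)w}.
\]
By \eqref{eq:exp2} and \eqref{eq:coercive},
$\|\delta\|_{H^1}^2\le C\|\delta\|_{H^1}^{8/3}+Ce^{-aR}$. Since $\|\delta\|_{H^1}\to0$, we
conclude that $\|\delta\|_{H^1}\le Ce^{-aR}$.

By Lemma \ref{lem:reg}, the potential $H(\rho)-H(w^2)$ is exponentially small in
$L^\infty$. Hence $H(\rho)$ satisfies Assumption \ref{as:wells} and is invariant under $G$
up to an exponentially small error. The projector $P$ onto the orbitals satisfies
$\tr(P1_{B_j})=\half\int_{B_j}\rho\to\half=p/M$. By Theorem \ref{thm:reduce}, $(Y,p)$ is
not frustrated, which is a contradiction. The two examples come from
Lemma \ref{lem:frustrated}.
\end{proof}

\subsection{A Spin-Polarized KS Equation Without Solutions}\label{sec:ion}

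In the collinear spin-polarized model, a state is a pair of finite rank projectors
$P_\up,P_\dn$ on $L^2(\R^3;\C)$, with densities $\rho_\up,\rho_\dn$ and
$\rho=\rho_\up+\rho_\dn$. The Hamiltonians are
\[
H_\sigma=-\half\Delta+V_{ion}+U_\sigma,\qquad
U_\sigma=\rho*|x|^{-1}-\gamma'\rho_\sigma^{1/3},\qquad\gamma'=2^{1/3}\gamma .
\]
The KS equation for $n$ electrons requires $P_\up\oplus P_\dn$ to project onto $n$
orthonormal $H^1$ eigenfunctions of $H_\up\oplus H_\dn$ that belong to its $n$ lowest
min-max values. The numbers of electrons of the two spins are not prescribed.

\begin{theorem}\label{thm:ion}
There is $Z_0$ with the following property. Place nuclei of charge $Z\ge Z_0$ at the
vertices of a regular dodecahedron with edge length at least $Z$. Then the collinear
spin-polarized KS equation for $39$ electrons has no solution.
\end{theorem}
\begin{proof}
Suppose that solutions exist along a sequence $Z\to\infty$. We pass to subsequences
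freely. Measure lengths in units of $1/Z$ and energies in units of $Z^2$. The edge length
becomes $R\ge Z^2$, and
\[
H_\sigma=-\half\Delta-\sum_j|x-x_j|^{-1}+Z^{-1}U_\sigma .
\]
The occupied eigenvalues are nonpositive. Summing them, and using Hardy's inequality and
Lemma \ref{lem:GN}, we bound the orbitals in $H^1$, and hence in $H^2$. Thus
$\|U_\sigma\|_\infty\le C$. Both Hamiltonians satisfy Assumption \ref{as:wells} with
$V_0=-1/|x|$ and with $u_0=\phi$ from \eqref{eq:1s}. By \eqref{eq:band}, the ranks of the
projectors are $20$ and $19$. We may assume that $P_\dn$ has rank $19$, and we let $\Pi$
refer to $H_\dn$.

\emph{The charges are equal.} The projector $\Pi-P_\dn$ has rank one. Its range is spanned
by an eigenfunction $\sum_jz_ju_j+o(1)$ for $\lambda_{20}(H_\dn)$, where $z\in\C^{20}$ is a
fixed unit vector. Put $q_j=1-|z_j|^2$ and $v_\sigma=\sqrt{\rho_\sigma}$. By
\eqref{eq:band} and the uniform H\"older continuity,
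\begin{equation}\label{eq:iondens}
v_\up=\sum_ju_j+o(1),\qquad v_\dn=\sum_j\sqrt{q_j}\,u_j+o(1)
\qquad\text{in }L^2\cap L^\infty .
\end{equation}
Since $Z/R\to0$, we have $Z(H_\dn+\half)u_j=U_\dn u_j+o(1)$ in $L^2$. Orthonormalize the
functions $\Pi u_j$. By \eqref{eq:1s} and \eqref{eq:iondens}, the matrix of
$Z(H_\dn+\half)$ in this basis of the range of $\Pi$ converges to
\[
\Diag\Big(\frac58+\omega(q_j)\Big),\qquad
\omega(q)=\frac58q-\beta q^{1/3},\qquad\beta=\gamma'\int\phi^{8/3}<0.36 .
\]
The vector $z$ is a top eigenvector of the limit. So every index with $q_j<1$ maximizes
$\omega(q_j)$. The function $\omega$ is convex with $\omega(0)=0<\omega(1)$, and thus
$\omega(q)<\omega(1)$ for $q<1$. Since $\sum_jq_j=19$, some $q_j$ is less than one, and it
follows that none equals one. Hence all $\omega(q_j)$ agree. Their common value is
positive, because some $q_j\ge19/20$. As $\omega$ takes each positive value at most once,
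$q_j=19/20$ for all $j$. Part 1) of Theorem \ref{thm:reduce} now gives
\begin{equation}\label{eq:width}
\tr\big((H_\dn-\lambda_1(H_\dn))P_\dn\big)\le Ce^{-aR}.
\end{equation}

\emph{The potential is almost symmetric.} Let $g\in G$, and denote by primes the solution
obtained by applying $g$. Put $\delta_\sigma=v_\sigma'-v_\sigma$ and
$d^2=\|\delta_\up\|^2+\|\delta_\dn\|^2$. The numbers
$Q_\sigma=\tr H_\sigma(P_\sigma'-P_\sigma)$ and
$Q_\sigma'=\tr H_\sigma'(P_\sigma-P_\sigma')$ are nonnegative, and
\begin{equation}\label{eq:mono}
Z\sum_\sigma(Q_\sigma+Q'_\sigma)+D(\rho'-\rho)
=\gamma'\sum_\sigma\int(\rho_\sigma'^{1/3}-\rho_\sigma^{1/3})(\rho_\sigma'-\rho_\sigma)
\le2\gamma'\sum_\sigma\int\max(v_\sigma,v_\sigma')^{2/3}\delta_\sigma^2=:\Xi .
\end{equation}
Here we used $s^{2/3}-t^{2/3}\le s^{-1/3}(s-t)$ for $s>t\ge0$.

The projector $P_\up$ is separated from the rest of the spectrum by a gap, and $v_\up(x)$
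is the $L^2$ norm of the kernel $P_\up(x,\cdot)$. Therefore
$Q_\up\ge c\tr(P_\up'-P_\up)^2\ge c\|\delta_\up\|^2$. For the other spin,
$H_\dn-\lambda_1(H_\dn)\ge c(1-\Pi)$. With \eqref{eq:HO} and \eqref{eq:width}, this gives
\[
\|(1-\Pi)v_\dn\|^2\le Ce^{-aR},\qquad\|(1-\Pi)v_\dn'\|^2\le C(Q_\dn+e^{-aR}).
\]
Substituting these bounds into \eqref{eq:mono}, we obtain
\begin{equation}\label{eq:twopoint}
cZ\big(\|\delta_\up\|^2+\|(1-\Pi)\delta_\dn\|^2\big)+D(\rho'-\rho)\le\Xi+CZe^{-aR}.
\end{equation}

We claim that $d^2\le CZe^{-aR}$. If not, $Ze^{-aR}=o(d^2)$ along a subsequence. Since
$\Xi\le Cd^2$, \eqref{eq:twopoint} then gives $\delta_\up=o(d)$ and
$\delta_\dn=\sum_j\alpha_ju_j+o(d)$ in $L^2$, with $\sum_j\alpha_j^2=(1+o(1))d^2$. By
\eqref{eq:iondens},
$\rho'-\rho=2\sqrt{19/20}\,\sum_j\alpha_ju_j^2+o(d)$ in $L^{6/5}$. Using \eqref{eq:1s} and
the bound $D(f)\le C\|f\|_{6/5}^2$, we find
\[
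D(\rho'-\rho)=\Big(\frac{19}8+o(1)\Big)d^2,\qquad\Xi\le(2\beta+o(1))\,d^2 .
\]
This contradicts \eqref{eq:twopoint}, because $2\beta<0.72$. The claim follows.

By Lemma \ref{lem:reg},
$Z^{-1}\|U_\dn'-U_\dn\|_\infty\le CZ^{-1}d^{1/6}\le Ce^{-aR/12}$. So part 2) of
Theorem \ref{thm:reduce} applies to $H_\dn$ with $p=19$. This contradicts
Lemma \ref{lem:frustrated}.
\end{proof}

\section{Discretization and the SCF Iteration}\label{sec:disc}

We now show that the exact symmetry and the absence of a basis set play no role. Fix
finite dimensional spaces $\cV_k\subset H^1$ such that
$\operatorname{dist}_{H^1}(f,\cV_k)\to0$ for every $f\in H^1$. An
\emph{$\eta$-perturbation} of a molecule consists of three changes. Each nucleus is moved
by at most $\eta$. A real potential $W$ with $\|W\|_\infty\le\eta$ is added to $V_{ion}$,
and it may depend on the spin in the spin-polarized model. The orbitals are sought either
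in $H^1$ or in some $\cV_k$ with $k\ge1/\eta$, and the eigenvalue problems are understood
in the Galerkin sense.

We consider two cases, in each of which the molecule is fixed.
\begin{itemize}
\item[(N)] A molecule of Theorem \ref{thm:neutral} with $R\ge R_1$. A family of orbitals is
\emph{admissible} for a perturbation if it is orthonormal, consists of eigenfunctions of
its own perturbed Hamiltonian, and has perturbed energy at most $\Emin+\varepsilon_1$.
\item[(S)] A molecule of Theorem \ref{thm:ion} with $Z\ge Z_1$. A family is
\emph{admissible} if it solves the perturbed KS equation.
\end{itemize}

\begin{lemma}\label{lem:compact}
The constants $R_1\ge R_0$, $\varepsilon_1\in(0,\varepsilon_0]$ and $Z_1\ge Z_0$ can be
chosen so that the following holds. If $X^k$ is admissible for an $\eta_k$-perturbation
and $\eta_k\to0$, then a subsequence of $X^k$ converges in $H^1$.
\end{lemma}
\begin{proof}
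In case (N), the energy bound shows that $X^k$ is bounded in $H^1$ and that
$E(X^k)\le\Emin+2\varepsilon_1$ for large $k$. If $\varepsilon_1$ and $1/R_1$ are small,
Lemma \ref{lem:close} shows that the occupied eigenvalues are at most $-0.1$. In case (S)
we use the rescaled units. The quadratic form of the Hamiltonian is at most
$-\half+C/Z+o(1)$ on the normalized combinations of approximants of the 40 spin orbitals
$u_j$. For large $Z_1$ the occupied eigenvalues are therefore again at most $-0.1$, and
summing them bounds $X^k$ in $H^1$.

Pass to a subsequence along which the eigenvalues converge, the spins are fixed, and
$X^k\to X$ weakly in $H^1$ and almost everywhere. The Hartree potentials converge
pointwise and boundedly to the Hartree potential of $X$. Hence $X$ satisfies the
unperturbed eigenvalue equations with its own density. Test the equations for $X^k$ with
$X^k$, test those for $X$ with $X$, and subtract. Put $\widehat X^k=X^k-X$. The kinetic
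and $L^2$ terms split by weak convergence, and the exchange term splits by the Brezis-Lieb
lemma \cite{BL}. The nuclear attraction converges, and the Hartree term is lower
semicontinuous. We obtain
\[
\|\widehat X^k\|_{H^1}^2\le\frac CZ\int|\widehat X^k|^{8/3}+o(1)
\le\frac CZ\|\widehat X^k\|^{2/3}\|\widehat X^k\|_{H^1}^2+o(1),
\]
where $Z=1$ in case (N). It remains to see that $CZ^{-1}\|\widehat X^k\|^{2/3}\le\half$ for
large $k$. In case (S) this holds if $Z_1$ is large. In case (N), let $\rho$ be the density
of $X$. Then $2\|\widehat X^k\|^2\to\|w\|^2-\|\sqrt\rho\|^2$. By Lemma \ref{lem:close} and
Fatou's lemma, this limit is as small as we wish when $\varepsilon_1$ and $1/R_1$ are small.
\end{proof}

\begin{theorem}\label{thm:disc}
1) In case (N), problem \eqref{eq:min} has a minimizer. For every minimizer, $H(\rho)$ has
an unoccupied eigenfunction whose eigenvalue is strictly below the highest occupied one.

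2) In case (N), there is $\eta>0$ such that no $\eta$-perturbation of the KS equation has
a solution with energy at most $\Emin+\varepsilon_1$, and no minimizer of an
$\eta$-perturbed energy solves the corresponding KS equation.

3) In case (S), there is $\eta>0$ such that no $\eta$-perturbation of the KS equation has
a solution.
\end{theorem}
\begin{proof}
Minimize $E$ over the orthonormal families in $\cV_k$. The minima tend to $\Emin$, and after
a unitary change of basis the minimizers are admissible for large $k$. By
Lemma \ref{lem:compact}, a subsequence converges to a minimizer of \eqref{eq:min}. By
Theorem \ref{thm:neutral}, the occupied eigenvalues of a minimizer are not the $p$ lowest
ones. This proves 1).

Suppose that the first claim of 2), or 3), fails for a sequence $\eta_k\to0$. By
Lemma \ref{lem:compact}, a subsequence of the solutions converges in $H^1$. Its limit $X$ is
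an orthonormal family of eigenfunctions of its own Hamiltonian $H$, and the quadratic forms
of the perturbed Hamiltonians converge to that of $H$ in norm on $H^1$. By the min-max
principle, the limit of the $i$th perturbed eigenvalue is at most $\lambda_i(H)$. Hence $X$
occupies the lowest levels of $H$. This contradicts Theorem \ref{thm:neutral} or
Theorem \ref{thm:ion}. The second claim of 2) follows, because the perturbed infimum is
below $\Emin+\varepsilon_1$ when $\eta$ is small.
\end{proof}

One SCF step takes a bounded input potential $V_{in}$, fills the lowest levels of
$-\half\Delta+V_{ion}+V_{in}$ with integer occupations, and returns the Hartree and exchange
potential $V_{out}$ of the resulting state. In the spin-polarized model both potentials have
two components.

\begin{corollary}\label{cor:scf}
Let $\eta$ be as in Theorem \ref{thm:disc}, and work in $H^1$ or in $\cV_k$ with
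$k\ge1/\eta$. In case (S), every SCF step satisfies $\|V_{out}-V_{in}\|_\infty>\eta$.
\end{corollary}
\begin{proof}
The state produced by the step solves the KS equation with the additional potential
$W=V_{in}-V_{out}$. The claim follows from part 3) of Theorem \ref{thm:disc}.
\end{proof}

\begin{remark}
The corollary does not depend on how $V_{in}$ is chosen. It covers simple mixing with any
step sizes, Anderson and Pulay mixing, and the approximate Newton methods of \cite{LWWUY}.
It says nothing against methods that use smearing or fractional occupations.
\end{remark}

\section{Conclusion}

The mismatch between the KS minimization problem and the KS equation, found for a
$3\times3$ matrix in \cite{LWWUY}, occurs for Coulomb molecules with Dirac exchange. It
occurs for a neutral molecule, even with complex orbitals. For a charged molecule it is not
removed by collinear spin polarization. In both cases it persists on an open set of
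geometries and under refinement of the basis. A general convergence theory for the SCF
iteration must therefore either make an assumption that excludes these molecules or go
beyond integer filling of the lowest levels. Table \ref{tab} collects the results.

\begin{table}[ht]
\caption{Failure of the Aufbau principle with Dirac exchange, for large internuclear distances}
\label{tab}
\begin{center}\small
\begin{tabular}{|c|c|c|c|}
\hline
\bf molecule & \bf spin & \bf orbitals & \bf the KS equation\\
\hline
neutral $\mathrm H_4$, star & restricted & real &
no solution with $E\le\Emin+\varepsilon_0$\\
\hline
neutral $\mathrm H_{20}$, dodecahedron & restricted & real or complex &
no solution with $E\le\Emin+\varepsilon_0$\\
\hline
dodecahedron, $Z\ge Z_0$, 39 electrons & collinear & real or complex & no solution\\
\hline
\end{tabular}
\end{center}
\end{table}

Several points are not settled here. The thresholds $R_0$, $\varepsilon_0$ and $Z_0$ come from
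arguments by contradiction, and we make no claim about equilibrium geometries. For the
neutral molecules we have not excluded solutions of higher energy. Correlation terms,
gradient corrections and noncollinear spins are not treated.

\end{document}
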